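\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Why does the alignability test keep its level?\\
A short martingale proof of the validity of SMAI-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMAI-test, proposed by Ma, Sun, Donoho and Zou, assesses whether two single-cell datasets can be aligned by comparing their leading sample eigenvalues. Its type I error guarantee is deduced from a central limit theorem for spiked eigenvalues, whose existing proofs draw on a substantial body of random matrix theory. We give a short proof of the guarantee that includes a proof of this central limit theorem. The rows of the data matrix are added one at a time while a deterministic barrier recedes, so that a real, positive definite resolvent is nearly a martingale. This one recursion separates the outliers from the bulk, locates them, and gives their fluctuations. It needs only four moments and allows arbitrary population eigenvectors. We also treat repeated spikes, which the original statement allows but its proof does not cover. After some necessary corrections to the printed statement, the conclusion is that the limiting type I error equals the nominal level for distinct spikes and is strictly smaller for repeated ones.
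\end{abstract}

\section*{Introduction}

Integrating two single-cell datasets is meaningful only if they share some structure. Ma, Sun, Donoho and Zou \cite{smai} turned this requirement into a hypothesis about two spiked covariance matrices and proposed SMAI-test to check it. Their main theorem asserts that the test controls the type I error when the numbers of cells and genes grow proportionally. Nearly all of the difficulty lies in one lemma, the joint central limit theorem (CLT) for the spiked sample eigenvalues, which they quote from Zhang, Zheng, Pan and Zhong \cite{zzpz}.

Several proofs of such CLTs are available. Paul \cite{paul} treated Gaussian data, and Bai and Yao \cite{by08,by12} treated block diagonal covariance matrices. In both settings the spiked coordinates are independent of the others. This independence is lost for non-Gaussian data with general eigenvectors, which is the setting of SMAI-test. Jiang and Bai \cite{jb} dealt with it by a four moment comparison with the Gaussian case, and Zhang et al.\ \cite{zzpz} by a dedicated CLT for random quadratic forms. Other proofs start from local laws \cite{bdww,wq}.

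These routes have heavy prerequisites. The outliers must first be isolated, either by the Bai--Silverstein separation theorems \cite{bs98,bs99} or by a local law. Their centering must then be found to within $o(d^{-1/2})$, for which \cite{jb} uses estimates from the CLT for linear spectral statistics \cite{bs04}. The fluctuations require a further argument. Moreover, the Gaussian limit quoted in \cite{smai} holds only for distinct spikes, whereas the model there permits ties.

Our contribution has two parts. First, we obtain separation, centering and fluctuations from a single rank-one recursion, using Doob's inequality, Gronwall's lemma and the martingale CLT. Second, we show by a change of variables that ties make the test conservative. The only asymptotic result we quote from random matrix theory is the Marchenko--Pastur theorem, with the usual formula for its Stieltjes transform. It is needed only for the variance estimator in the test statistic.

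The method has clear antecedents. Controlling a spectrum by rank-one updates and a moving barrier is due to Batson, Spielman and Srivastava \cite{bss}. It was applied to random samples by Srivastava and Vershynin \cite{sv}, and sharpened by Chafa\"i and Tikhomirov \cite{ct}, who reproved the Bai--Yin edge limits and asked whether the method extends to non-white populations. The idea that a resolvent is nearly constant along a suitable curve comes from the method of characteristics; see Pastur \cite{pastur} and von Soosten and Warzel \cite{vsw}. A related resolvent martingale, generated by resampling observations, is used for a local law in \cite{qfc}. The reduction to an $r\times r$ matrix is standard, and the limit laws of the spiked eigenvalues are known, also with ties \cite{jb,zzpz}. We have not found the present proof, or the comparison with $\chi^2$ under ties, in earlier work.

\section*{Results}

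\subsection*{Overview of the proof}

We sketch the mechanism here. Theorem \ref{main} is stated in Materials and Methods and proved in full in the Supplementary Notes.

Let $q_1,\dots,q_d\in\R^n$ be the rows of the standardized data matrix. For a positive definite matrix $A$, put $\gamma=1+d^{-1}\tr A$ and consider
\[
G_k=\Big(A^{-1}+\frac kd I-\frac1{\gamma d}\sum_{j\le k}q_jq_j^\top\Big)^{-1},\qquad 0\le k\le d .
\]
Each step adds $I/d$ and subtracts a rank-one matrix. With this choice of $\gamma$ the two effects cancel on average:
\[
G_k-G_{k-1}\approx d^{-1}G_{k-1}(q_kq_k^\top-I)G_{k-1}.
\]
Thus $G_k$ is nearly a martingale started at $A$. Its variance is governed by $s=d^{-1}\tr G_k^2$, which follows the equation $s'=s^2$ in the time $t=k/d$. The solution stays finite up to time one exactly when $s(0)<1$. For the matrix $A$ attached to a spike, this is the supercriticality assumption (A2) below. The martingale CLT then applies to $G_d$, and a Schur complement transfers the result to the eigenvalues.

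\subsection*{Repeated spikes make the test conservative}

At a repeated spike the sample eigenvalues repel each other, and the test statistic no longer has a $\chi^2$ limit. We show that its limit law has a nonincreasing, nonconstant density with respect to the $\chi^2$ law. Its upper tail is therefore smaller, and the $\chi^2$ critical values remain valid.

\section*{Discussion}

The recursion uses only real matrices. It requires no separation theorem, local law, contour integral or comparison with Gaussian data. The dependence between spiked and bulk coordinates causes no trouble, because only independence between rows is used to build the martingale. The third moment of the entries plays no role, and individual bulk eigenvalues need not approach the support of their limiting distribution.

As in the theorem of \cite{smai}, the rank and the scaling factor are taken as known, and the spikes are fixed. We do not study estimated tuning parameters, or spikes whose gaps shrink with $n$. For repeated spikes we use the assumption, made in the main text of \cite{smai}, that the two bulks have the same limit. For distinct spikes we do not need it.

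\section*{Materials and Methods}

\subsection*{Model and null hypothesis}

The centered data matrices are modeled as $\bar X=Q_1\Sigma_1^{1/2}$ and $\bar Y=Q_2\Sigma_2^{1/2}$. Here $Q_1,Q_2\in\R^{d\times n}$ are independent, and $n/d\to c\in(0,\infty)$. Their entries are i.i.d.\ from a fixed law with mean $0$, variance $1$ and fourth moment $3$. Each $\Sigma_\ell$ is deterministic and positive definite, with eigenvalues $\theta^{(\ell)}_1\ge\dots\ge\theta^{(\ell)}_n$. The first $r$ eigenvalues are the spikes. Neither $r$ nor the spikes depend on $n$, and a fixed threshold separates the spikes from the rest:
\[
\theta^{(\ell)}_{r+1}\le\theta^{(\ell)}_*<\theta^{(\ell)}_r .
\]
Let $\Theta_\ell$ be the $r\times r$ diagonal matrix of spikes, and let the columns of $U_\ell\in\R^{n\times r}$ be corresponding orthonormal eigenvectors.

The null hypothesis $H_0$ is that $U_1\Theta_1^{1/2}=\beta RU_2\Theta_2^{1/2}$ for a rotation $R$ and a scalar $\beta>0$. It implies $\Theta_1=\beta^2\Theta_2$. The test multiplies the first sample spectrum by $b=\beta^{-2}$, which amounts to replacing $\Sigma_1$ by $b\Sigma_1$. We make this replacement once and for all, so that $\theta_i^{(1)}=\theta_i^{(2)}=:\theta_i$ for $i\le r$.

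Let $H_n^{(\ell)}$ be the empirical distribution of $\theta^{(\ell)}_{r+1},\dots,\theta^{(\ell)}_n$. The assumptions of \cite{smai} are the following.
\begin{itemize}
\item[\bf(A1)] $H_n^{(\ell)}$ converges weakly to a distribution $H^{(\ell)}$.
\item[\bf(A2)] $(\psi^{(\ell)})'(\theta_i)>0$ for $i\le r$, where
\[
\psi^{(\ell)}(z)=z+cz\int\frac{t}{z-t}\,dH^{(\ell)}(t),\qquad
(\psi^{(\ell)})'(z)=1-c\int\frac{t^2}{(z-t)^2}\,dH^{(\ell)}(t).
\]
\item[\bf(A3)] $\displaystyle\sqrt d\int\frac{t}{\theta_i-t}\,d\big(H_n^{(1)}-H_n^{(2)}\big)(t)\to0$ for $i\le r$.
\end{itemize}
We write $\psi_n^{(\ell)}$ for $\psi^{(\ell)}$ with $(n/d,H_n^{(\ell)})$ in place of $(c,H^{(\ell)})$.

\subsection*{SMAI-test algorithm}

Let $\lambda_1^{(\ell)}\ge\dots\ge\lambda_n^{(\ell)}$ be the eigenvalues of $d^{-1}\Sigma_\ell^{1/2}Q_\ell^\top Q_\ell\Sigma_\ell^{1/2}$. For each dataset and each $i\le r$, omitting the superscript, set
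\begin{equation}\label{est}
\alpha_i=\bigg(\frac{1-n/d}{\lambda_i}+\frac1d\sum_{j=r+1}^n\frac1{\lambda_i-\lambda_j}\bigg)^{-2},\quad
\phi_i=\frac1{\alpha_i}\bigg(\frac{1-n/d}{\lambda_i^2}+\frac1d\sum_{j=r+1}^n\frac1{(\lambda_i-\lambda_j)^2}\bigg)^{-1}.
\end{equation}
With $F_r$ the $\chi^2(r)$ distribution function, the statistic and the p-value are
\[
T_n=\sum_{i=1}^r\frac{d\,(\lambda_i^{(1)}-\lambda_i^{(2)})^2}{2\alpha_i^{(1)}\phi_i^{(1)}+2\alpha_i^{(2)}\phi_i^{(2)}},
\qquad p_n=1-F_r(T_n).
\]

\subsection*{Theoretical guarantee of SMAI-test}

\begin{thm}\label{main}
Assume the model above, $H_0$ and (A1)--(A3), and let $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $\theta_1,\dots,\theta_r$ are distinct, then $T_n\to_d\chi^2(r)$ and $\lim\PP(p_n<\alpha)=\alpha$.
\item[(ii)] If some spikes coincide and $H^{(1)}=H^{(2)}$, then $\lim\PP(p_n<\alpha)$ exists and is less than $\alpha$.
\end{enumerate}
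In particular, in the model of \cite{smai}, where the bulks have a common limit, $\lim\PP(p_n<\alpha)\le\alpha$.
\end{thm}

\subsection*{Corrections to the printed statement}

The theorem in the arXiv version of \cite{smai} cannot hold literally. We have made the following changes to it.
\begin{enumerate}
\item Its conclusion is printed as $\lim\PP(p_n<\alpha)<\alpha$. For distinct spikes the $\chi^2$ limit, which is also what the argument in \cite{smai} derives, forces equality. Theorem \ref{main} shows that the strict inequality holds exactly when there is a tie.
\item The estimators \eqref{est} are those of \cite{bd} and \cite[Section 2.4]{zzpz}, whose consistency is invoked in \cite{smai}. The formulas printed in \cite{smai} differ in two signs, in the upper summation limit, and in having $\alpha_i^{-1/2}$ for $\alpha_i^{-1}$. For $n=d$ and $r=1$ they would give $T_n\to_d\chi^2(1)/\theta_1$, which violates the level when $\theta_1<1$.
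\item The remaining changes are notational. We read $F$ for $F^{-1}$ in the p-value, and apply the normalization by $d$ once rather than twice. We form $H_n^{(\ell)}$ from population eigenvalues, as the main text of \cite{smai} and its quoted lemma require. Finally, \cite{smai} writes $\beta$ both for the scale in $H_0$ and for the ratio of the spikes; $b$ is the reciprocal of that ratio.
\end{enumerate}

\appendix
\section{Supplementary Notes}

Until Section \ref{final} we consider one dataset and omit $\ell$. Let $q_1,\dots,q_d\in\R^n$ be the rows of $Q$, and let $W=d^{-1}\sum_kq_kq_k^\top$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $L^2$ norm of a random variable is $\|\cdot\|_2$. Matrix error terms are measured in operator norm. ``With high probability'' means with probability tending to one.

\subsection{Quadratic forms}

\begin{lem}\label{quad}
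Let $q$ be a row of $Q$. For deterministic $M$, put $D(M)=q^\top Mq-\tr M$. Then $\E D(M)D(N)=2\tr MN$ for symmetric $M,N$. Consequently, for every $M$,
\[
\|D(M)\|_2\le\sqrt2\,\|M\|_F,\qquad \|q^\top Mq\|_2\le\sqrt3\,\|M\|_* .
\]
The variables $D(M)^2$, over all $n$ and all $M$ with $\|M\|_F\le1$, are uniformly integrable.
\end{lem}

\begin{proof}
We may replace $M$ by its symmetric part. If $x_1,\dots,x_n$ are the coordinates of $q$, then
\[
D(M)=\sum_iM_{ii}(x_i^2-1)+2\sum_{i<j}M_{ij}x_ix_j .
\]
The terms are orthogonal and $\E(x_i^2-1)^2=2$. This gives the identity and the two bounds.

Let $\tilde q$ be obtained by truncating and recentering each coordinate, and put $\tilde D=\tilde q^\top M\tilde q-\E\tilde q^\top M\tilde q$. The corresponding expansion of $D(M)-\tilde D$ is again orthogonal, and $\tilde x_i\to x_i$ in $L^4$ as the truncation level grows. So for each $\varepsilon>0$ there is a level at which $\|D(M)-\tilde D\|_2\le\varepsilon\|M\|_F$ for all $n$ and $M$. For bounded, independent, centered coordinates, the standard moment inequality for quadratic forms \cite{whittle} gives $\E\tilde D^4\le C_\varepsilon\|M\|_F^4$. These two bounds imply uniform integrability.
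\end{proof}

\subsection{A central limit theorem for the resolvent}

\begin{prop}\label{res}
Let $U\in\R^{n\times r}$ have orthonormal columns, and let $A_1,\dots,A_m$ be positive definite, all deterministic, with $m$ fixed. Suppose that for all $a,a'$,
\[
\|A_a\|=O(1),\qquad A_aU=U,\qquad d^{-1}\tr A_aA_{a'}\to\rho_{aa'}<1 .
\]
Put $\gamma_a=1+d^{-1}\tr A_a$ and $K_a=A_a^{-1}+I-W/\gamma_a$. Then with high probability every $K_a$ is positive definite. The matrices $\Gamma_{a,n}=\sqrt d\,(U^\top K_a^{-1}U-I_r)$ converge jointly in law to centered, jointly Gaussian symmetric matrices $\Gamma_a$, and for symmetric $B,B'$,
\begin{equation}\label{cov}
\E\big[\tr(B\Gamma_a)\tr(B'\Gamma_{a'})\big]=\frac{2\tr BB'}{1-\rho_{aa'}} .
\end{equation}
\end{prop}

\begin{proof}
\textbf{The recursion.} For each $a$, which we omit from the notation, let $G_0=A$ and
\begin{gather*}
J_k=(G_{k-1}^{-1}+I/d)^{-1},\qquad G_k=J_k+\frac{w_k}{d}J_kq_kq_k^\top J_k,\\
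\text{where}\qquad \delta_k=\frac{q_k^\top J_kq_k-\tr A}{d},\qquad w_k=\frac{\mathbf 1\{|\delta_k|\le1/2\}}{1-\delta_k}.
\end{gather*}
Here $w_k=0$ whenever the indicator vanishes. All $G_k$ are positive definite. Since $1-\delta_k=\gamma-q_k^\top J_kq_k/d$, the Sherman--Morrison formula gives $G_k^{-1}=G_{k-1}^{-1}+I/d-q_kq_k^\top/(\gamma d)$ when $|\delta_k|\le1/2$. Hence
\begin{equation}\label{end}
K=G_d^{-1}\quad\text{if }|\delta_k|\le1/2\text{ for all }k\le d .
\end{equation}

Put $L=d^{1/7}$, $\kappa=\max_a(1-\rho_{aa})^{-1}$ and $e_k=\tr(G_k-A)$. Let $\tau$ be the first $k$ at which, for some $a$, one of the bounds
\begin{equation}\label{stop}
\|G_k\|\le L,\qquad \tr G_k^2\le\kappa d,\qquad |e_k|\le\sqrt d
\end{equation}
fails, with $\tau=d$ if none does. For large $d$ they hold at $k=0$. Steps 1--3 will show, one bound at a time, that with high probability they also hold at $k=\tau$.

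\medskip\noindent\textbf{A single update.} Condition on $q_1,\dots,q_{k-1}$ and suppose $k\le\tau$, so that $G_{k-1}$ satisfies \eqref{stop}. Let $\E_k$, $\PP_k$ and $\|\cdot\|_2$ refer to the conditional law. Write $G,e$ for $G_{k-1},e_{k-1}$, and $J,q,\delta,w$ for $J_k,q_k,\delta_k,w_k$. In all estimates for a single update, the constants and the $o(\cdot)$ terms are uniform in $k$ and in the conditioning.

The matrices $G$ and $J$ commute, and
\begin{equation}\label{shift}
G-J=GJ/d=J^2/d+GJ^2/d^2 .
\end{equation}
Thus $0\prec J\preceq G$ and $\tr(G-J)\le\kappa$, so $\delta=(D(J)+e+O(1))/d$. By \eqref{stop} and Lemma \ref{quad}, the variables $d\delta^2$ are uniformly integrable. Since $|w-1|\le2|\delta|$ and $|w-1-\delta|\le6|\delta|\min(|\delta|,1)$, we get
\begin{equation}\label{w}
\PP_k(|\delta|>1/2)=o(d^{-1}),\qquad \|w-1\|_2=O(d^{-1/2}),\qquad \|w-1-\delta\|_2=o(d^{-1/2}).
\end{equation}
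For a unit vector $v$, Lemma \ref{quad} gives $\E_k[\delta(v^\top q)^2]=(2v^\top Jv+e+O(1))/d=e/d+O(L/d)$. By \eqref{w} and Cauchy--Schwarz it follows that
\begin{equation}\label{mean}
\E_k[wqq^\top]=(1+e/d)I+o(d^{-1/2})=I+O(d^{-1/2}).
\end{equation}
The definition of $w$ also gives the pointwise bounds
\begin{equation}\label{point}
0\le w\le2,\qquad w\,q^\top Jq/d\le C .
\end{equation}

\medskip\noindent\textbf{Step 1: the norm.} Put $\mu_j=w\,q^\top J^{j+1}q/d$. Expanding the eighth power of $G_k$ shows that $\tr G_k^8-\tr J^8-8\mu_8$ is a sum of fewer than $2^8$ products $\mu_{j_1}\cdots\mu_{j_p}$. In each of them $p\ge2$, and the indices are positive and sum to $8$. The $\mu_j$ are moments of a positive measure on $(0,\infty)$, so $\mu_i\mu_j\le\mu_{i-1}\mu_{j+1}$ for $1\le i\le j$. Each product is therefore at most $\mu_0^{p-2}\mu_1\mu_7$, and $\mu_0\le C$ by \eqref{point}. By Cauchy--Schwarz, Lemma \ref{quad} and \eqref{mean},
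\[
\E_k\mu_1\mu_7\le\frac{12}{d^2}\tr J^2\tr J^8\le\frac Cd\tr G^8,\qquad
\E_k\mu_8\le\frac1d\tr J^9+\frac{CL}{d^{3/2}}\tr G^8 .
\]
By \eqref{shift}, $\tr J^8+8d^{-1}\tr J^9\le\tr G^8$. Together these give $\E_k\tr G_k^8\le(1+C/d)\tr G^8$. Hence $\E\tr G_\tau^8\le(1+C/d)^d\tr A^8=O(d)$, and
\[
\PP(\|G_\tau\|>L)=O(d/L^8)\to0 .
\]

\medskip\noindent\textbf{Step 2: products.} Consider the recursions for two indices $a,a'$, possibly equal, and mark the second by primes. Write $\rho=\rho_{aa'}$ and $s_k=d^{-1}\tr G_kG_k'$, so that $0\le s_k\le\kappa$ for $k<\tau$. With $\omega=ww'q^\top JJ'q/d$,
\begin{equation}\label{prod}
G_kG_k'=JJ'+\frac1d\Big(wJqq^\top JJ'+w'JJ'qq^\top J'+\omega Jqq^\top J'\Big).
\end{equation}
We have $|\omega|\le CL$, by \eqref{point} and $|q^\top JJ'q|\le L(q^\top Jq)^{1/2}(q^\top J'q)^{1/2}$. Also $\|JJ'\|_F\le L\sqrt{\kappa d}$ and $d^{-1}\tr JJ'=s_{k-1}+O(L/d)$. So Lemma \ref{quad} and \eqref{w} give $\|\omega-s_{k-1}\|_2=O(L/\sqrt d)$, and therefore $\E_k[\omega qq^\top]=s_{k-1}I+O(L/\sqrt d)$. Taking expectations in \eqref{prod}, and using \eqref{mean} and then \eqref{shift},
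\begin{align*}
\E_kG_kG_k'&=JJ'+d^{-1}\big(J^2J'+JJ'^2+s_{k-1}JJ'\big)+O(L^3d^{-3/2})\\
&=(1+s_{k-1}/d)\,GG'+O(L^3d^{-3/2}).
\end{align*}

Let $f_k=\tr(PG_kG_k')$, where $P$ is deterministic and $\|P\|_*=O(1)$. By \eqref{prod}, the bound on $|\omega|$ and Lemma \ref{quad}, $\|f_k-\E_kf_k\|_2=O(L^3/d)$. Sum over $k$ and apply Doob's inequality to the stopped martingale part. As $L^3/\sqrt d\to0$, we obtain
\[
f_k=f_0+\frac1d\sum_{j<k}s_jf_j+o_P(1)\qquad\text{uniformly in }k\le\tau .
\]
For $P=I/d$ we have $f_k=s_k$. The display is then a perturbed Euler scheme for $s'=s^2$, $s(0)=\rho$, whose solution $\rho/(1-\rho t)$ is bounded on $[0,1]$. For $P=uv^\top$, with $u,v$ columns of $U$, it is a perturbed Euler scheme for $f'=sf$, $f(0)=v^\top u$. The discrete Gronwall lemma, applied to these in turn, gives
\begin{equation}\label{ode}
s_k=\frac{\rho}{1-\rho k/d}+o_P(1),\qquad U^\top G_kG_k'U=\frac{I_r}{1-\rho k/d}+o_P(1),
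\end{equation}
uniformly in $k\le\tau$. In particular $d^{-1}\tr G_\tau^2\le\kappa-1+o_P(1)$.

\medskip\noindent\textbf{Step 3: the trace.} By \eqref{shift},
\begin{equation}\label{inc}
G_k-G=d^{-1}J(wqq^\top-I)J-d^{-2}GJ^2 .
\end{equation}
Take traces. From \eqref{mean} we get $|\E_ke_k-e|\le\kappa|e|/d+o(d^{-1/2})$. Moreover,
\[
\|e_k-\E_ke_k\|_2\le2d^{-1}\|D(J^2)\|_2+\kappa\|w-1\|_2=O(L/\sqrt d).
\]
Doob's inequality gives $|e_k|\le\kappa d^{-1}\sum_{j<k}|e_j|+o_P(\sqrt d)$ uniformly in $k\le\tau$. By Gronwall's lemma,
\begin{equation}\label{trace}
\max_{k\le\tau}|e_k|=o_P(\sqrt d).
\end{equation}

All three bounds \eqref{stop} thus hold at $k=\tau$ with high probability, and in that case $\tau=d$. By \eqref{w} and a union bound, with high probability $|\delta_k|\le1/2$ for all $k\le\tau$. By \eqref{end}, with high probability $K=G_d^{-1}$, which is positive definite.

\medskip\noindent\textbf{Step 4: fluctuations.} Fix symmetric $r\times r$ matrices $B_a$, and put $M_{a,k}=J_{a,k}UB_aU^\top J_{a,k}$. Let $D_k$ denote $D$ formed with $q_k$. Summing \eqref{inc}, we have with high probability
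\begin{equation}\label{sum}
\sum_a\tr(B_a\Gamma_{a,n})=\frac1{\sqrt d}\sum_{k=1}^dD_k\Big(\sum_aM_{a,k}\Big)
+\frac1{\sqrt d}\sum_{k=1}^d\sum_a(w_{a,k}-1)\,q_k^\top M_{a,k}q_k+O\Big(\frac{L^3}{\sqrt d}\Big).
\end{equation}
Since $JJ'=GG'+O(L^3/d)$, \eqref{ode} shows that, uniformly in $k\le\tau$,
\begin{equation}\label{MM}
\tr M_{a,k}M_{a',k}=\frac{\tr B_aB_{a'}}{(1-\rho_{aa'}k/d)^2}+o_P(1),\qquad
\|M_{a,k}\|_*\le r\kappa\|B_a\|+o_P(1).
\end{equation}
Redefine $M_{a,k}$ to be zero if $k>\tau$ or $\|M_{a,k}\|_*>r\kappa\|B_a\|+1$. With high probability this changes nothing. The matrices $M_{a,k}$ are now bounded in trace norm, and they still depend only on $q_1,\dots,q_{k-1}$.

Consider the second sum in \eqref{sum}. By \eqref{mean}, a summand with $k\le\tau$ has conditional mean $O(|e_{a,k-1}|/d)+o(d^{-1/2})$. Its conditional second moment is $o(1)$. Indeed, $|w-1|\le1$ and $\|w-1\|_2\to0$, while the variables $(q_k^\top M_{a,k}q_k)^2$ are uniformly integrable by Lemma \ref{quad}. After division by $\sqrt d$, the means contribute $o_P(1)$ by \eqref{trace}, and the martingale part tends to zero in $L^2$.

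The first term in \eqref{sum} is a sum of martingale differences $\zeta_k$. Lemma \ref{quad} gives $\sum_k\E_k[\zeta_k^2\mathbf 1\{|\zeta_k|>\varepsilon\}]\to0$ for every $\varepsilon>0$. With \eqref{MM}, it also gives
\[
\sum_k\E_k\zeta_k^2\ \to_P\ 2\sum_{a,a'}\tr(B_aB_{a'})\int_0^1\frac{dt}{(1-\rho_{aa'}t)^2}
=\sum_{a,a'}\frac{2\tr B_aB_{a'}}{1-\rho_{aa'}} .
\]
Under these two conditions, the martingale CLT \cite[Corollary 3.1]{hh} states that $\sum_k\zeta_k$ converges in law to a centered normal variable with this variance. The Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Fluctuations of the spiked eigenvalues}

Put $\sigma_i=\theta_i\sqrt{2\psi'(\theta_i)}$. Let $\xi\in\R^r$ be a random vector with density proportional to
\begin{equation}\label{dens}
e^{-|\xi|^2/2}\prod_{i<j:\ \theta_i=\theta_j}(\xi_i-\xi_j)_+ .
\end{equation}
For distinct spikes, $\xi$ is standard normal. In general, take for each group of equal spikes an independent symmetric matrix $Z$ of that size, with density proportional to $e^{-\tr Z^2/2}$ (a GOE matrix). By the classical formula \cite[Theorem 2.5.2]{agz}, \eqref{dens} is the joint density of their eigenvalues, listed in decreasing order within each group.

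\begin{prop}\label{clt}
Under (A1) and (A2),
\[
\Big(\sqrt d\,\big(\lambda_i-\psi_n(\theta_i)\big)/\sigma_i\Big)_{i\le r}\to_d\xi .
\]
There is also a constant $x_*<\psi(\theta_r)$ such that $\lambda_{r+1}\le x_*$ with high probability.
\end{prop}

\begin{proof}
Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\Sigma$, the first $r$ forming $U$. For $z$ in a compact subset of $(\theta_*,\infty)$, define
\[
A(z)=UU^\top+\sum_{j>r}\frac{\theta_j}{z-\theta_j}u_ju_j^\top .
\]
These matrices are positive definite and bounded, and $A(z)U=U$. If $z\to y$ and $z'\to y'$, then
\[
d^{-1}\tr A(z)A(z')\to c\int\frac{t^2}{(y-t)(y'-t)}\,dH(t).
\]
The limit is $1-\psi'(y)$ when $y=y'$. By Cauchy--Schwarz it is less than $1$ whenever $\psi'(y),\psi'(y')>0$. So Proposition \ref{res} applies to finitely many such sequences.

Form $\gamma$ and $K$ from $A(z)$, and put $x=\gamma z=\psi_n(z)+O(1/d)$. The matrix $xI-\Sigma^{1/2}W\Sigma^{1/2}$ is congruent to
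\[
z\Sigma^{-1}-W/\gamma=K-U(2I_r-z\Theta^{-1})U^\top .
\]
Suppose $K$ is positive definite, and use the basis $u_1,\dots,u_n$. The displayed matrix has the same lower right block of size $n-r$ as $K$. This block is positive definite, and its Schur complement in $K$ is $(U^\top K^{-1}U)^{-1}$. By Sylvester's law of inertia,
\begin{equation}\label{count}
\#\{j:\lambda_j>x\}=\#\{\text{positive eigenvalues of }V\},\qquad V=2I_r-z\Theta^{-1}-(U^\top K^{-1}U)^{-1}.
\end{equation}

First fix $z\in(\theta_*,\theta_r)$ with $\psi'>0$ on $[z,\theta_r]$. Then $x\to\psi(z)<\psi(\theta_r)$, and the count in \eqref{count} is at most $r$. This proves the assertion about $\lambda_{r+1}$.

Next fix $t_1,\dots,t_r\in\R$. Put $\eta_i=\sqrt{2/\psi'(\theta_i)}$ and apply Proposition \ref{res} to $A_i=A(z_i)$, where $z_i=\theta_i(1+\eta_it_i/\sqrt d)$. The corresponding $x$ and $V$ are
\begin{align*}
x_i&=\psi_n(\theta_i)+(\sigma_it_i+o(1))/\sqrt d,\\
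V_i&=(I_r-\theta_i\Theta^{-1})+d^{-1/2}\big(\Gamma_{i,n}-\eta_it_i\theta_i\Theta^{-1}\big)+O_P(1/d).
\end{align*}
By \eqref{count}, with high probability $\lambda_i\le x_i$ holds exactly when the $i$th largest eigenvalue of $V_i$ is nonpositive. The diagonal matrix $I_r-\theta_i\Theta^{-1}$ has nonincreasing entries, which vanish precisely on $\mathcal I_i=\{j\le r:\theta_j=\theta_i\}$. Let $Z_{i,n}$ be the $\mathcal I_i\times\mathcal I_i$ block of $\Gamma_{i,n}/\eta_i$. Label its eigenvalues by $\mathcal I_i$ in decreasing order, and let $\xi_{i,n}$ be the one labeled $i$. By first-order perturbation theory for symmetric $r\times r$ matrices, the $i$th largest eigenvalue of $V_i$ is
\[
d^{-1/2}\eta_i(\xi_{i,n}-t_i)+O_P(1/d).
\]

The joint limit of the blocks $Z_{i,n}$ can be read from \eqref{cov}. Each limit is a GOE matrix, since $2/(1-\rho_{ii})=\eta_i^2$. If $\theta_i=\theta_j$, then $\rho_{ii}=\rho_{ij}=\rho_{jj}$, so the two limits are equal almost surely. Limits from different groups are independent, since $\tr BB'=0$ for matrices supported on disjoint diagonal blocks. Hence $(\xi_{i,n})_{i\le r}\to_d\xi$. As $\xi$ has a density,
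\[
\PP(\lambda_i\le x_i\text{ for all }i\le r)\to\PP(\xi_i\le t_i\text{ for all }i\le r).
\]
The right side is continuous in $(t_1,\dots,t_r)$, so by monotonicity the $o(1)$ terms in the $x_i$ may be dropped.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{final}

\textbf{The variance estimator.} We use the Marchenko--Pastur theorem in the following form. The empirical spectral distribution of the $d\times d$ matrix $d^{-1}Q\Sigma Q^\top$ converges weakly, in probability, to a deterministic law $\nu$ \cite{sil}. If $z>\theta_*$ and $\psi'(z)>0$, then $\psi(z)$ lies outside the support of $\nu$, and \cite[Section 4]{sc}
\[
\int\frac{d\nu(t)}{\psi(z)-t}=\frac1z .
\]
Differentiating at $z=\theta_i$ gives $\int(\psi(\theta_i)-t)^{-2}d\nu(t)=2/\sigma_i^2$.

Deleting the $r$ largest eigenvalues from the empirical distribution leaves the positive measure $\nu_n$ with mass $1/d$ at each of $\lambda_{r+1},\dots,\lambda_n$, adjusted by a mass $1-n/d$ at zero. It also converges to $\nu$, and by \eqref{est},
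\[
(\alpha_i\phi_i)^{-1}=\int(\lambda_i-t)^{-2}\,d\nu_n(t).
\]
By Proposition \ref{clt}, $\nu_n$ is supported on $[0,x_*]$ with high probability, and $\lambda_i\to_P\psi(\theta_i)>x_*$. Therefore $2\alpha_i\phi_i\to_P\sigma_i^2$.

\medskip\noindent\textbf{The limit of the statistic.} By (A3), $\psi_n^{(1)}(\theta_i)-\psi_n^{(2)}(\theta_i)=o(d^{-1/2})$. Apply Proposition \ref{clt} to the two independent datasets. By Slutsky's theorem,
\[
T_n\to_dT=\sum_{i=1}^r\frac{(\sigma_i^{(1)}\xi_i-\sigma_i^{(2)}\xi_i')^2}{(\sigma_i^{(1)})^2+(\sigma_i^{(2)})^2},
\]
where $\xi,\xi'$ are independent with density \eqref{dens}. For distinct spikes they are standard normal, so $T\sim\chi^2(r)$. This proves (i).

\medskip\noindent\textbf{Repeated spikes.} In case (ii) we have $\sigma_i^{(1)}=\sigma_i^{(2)}$, so $T=|y|^2$ with $y=(\xi-\xi')/\sqrt2$. Put $v=(\xi+\xi')/\sqrt2$. By the identity $(s+t)_+(s-t)_+=(s_+^2-t^2)_+$, the density of $y$ with respect to $N(0,I_r)$ is proportional to
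\[
\int_{\R^r}e^{-|v|^2/2}\prod_{i<j:\ \theta_i=\theta_j}\Big((v_i-v_j)_+^2-(y_i-y_j)^2\Big)_+\,dv .
\]
This function of $y$ is bounded, and nonincreasing along every ray from the origin. Since the product is not empty, it tends to zero along almost every ray. Averaging over spheres shows that $T$ has a density $h$ with respect to the $\chi^2(r)$ law, where $h$ is nonincreasing and tends to zero at infinity. In particular, $h$ is not constant.

Let $Y\sim\chi^2(r)$, and choose $t_\alpha$ with $\PP(Y>t_\alpha)=\alpha$. The mean of $h(Y)$ on $\{Y>t_\alpha\}$ is strictly smaller than its mean on $\{Y\le t_\alpha\}$. It is therefore smaller than $\E h(Y)=1$, and
\[
\lim\PP(p_n<\alpha)=\PP(T>t_\alpha)=\alpha\,\E[h(Y)\mid Y>t_\alpha]<\alpha .
\]
This proves (ii). \qed

\end{document}
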